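# Where over-parametrized continuous orthogonal matching pursuit puts its extra spikes: limit law and exact convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parametrized Continuous Orthogonal Matching Pursuit fits a signal made of $K$ spikes with $n>K$ atoms, without sliding. We ask where the extra atoms go. For Gaussian deconvolution on the line, we show that the asymptotic answer does not depend on the signal. Unless the algorithm terminates, its atoms spread over an interval of half-length $(2\pi^2n)^{3/4}/(3\pi)$, with limit density $\frac23(1-|x|)^{1/3}$ after rescaling. The norm of the residue equals the localization error multiplied by $\exp(-(\pi+o(1))\sqrt{n/8})$, and the constant $\pi/\sqrt8$ is the exact convergence exponent. We also show that, for almost every signal with at least two spikes, the algorithm never selects a true position and therefore never terminates.

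**Keywords:** off-the-grid sparse recovery, over-parametrization, orthogonal matching pursuit, greedy kernel interpolation, Fock space

## 1. Introduction

In off-the-grid spike estimation, one observes the image $Ax_0$ under a linear operator of a measure

$$x_0=\sum_{i=1}^K a_i\delta_{t_i}, \tag{1}$$

and one looks for the amplitudes $a_i$ and the positions $t_i$. Continuous Orthogonal Matching Pursuit (COMP) repeatedly adds the atom most correlated with the residue and refits all the amplitudes. Without a sliding step, an atom never moves once it has been placed.

Bénard, Traonmilin, Aujol and Soubies [4], following [3], run COMP beyond $K$ steps, until the residue is small, and use the output to initialize a projected gradient descent. Under a restricted isometry property (RIP) for a Gaussian kernel, they prove that the first $K$ atoms lie near the true spikes. The later atoms are not covered by their theory. In their study of the descent, the over-parametrized output is modeled by several spikes placed around a true one.

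This raises a question: **where does COMP put its atoms after step $K$, and how fast do they reduce the residue?** We answer it as the number of atoms tends to infinity, for the Gaussian kernel on the line.

### 1.1. Contributions

The setting is described in Section 2. Our results require no separation of the spikes and no condition on the signs or ratios of the amplitudes.

- In Section 3.1, we give the limit distribution of the atoms and the exact decay of the residue. The result holds for every run that does not terminate, even if the correlation is only maximized up to a constant factor.
- In Section 3.2, we show that with exact maximization and $K\ge2$, almost every signal yields such a run.
- In Section 3.3, we deduce the number of atoms produced by the stopping criterion of [4]. Only a vanishing fraction of them is near the signal.

### 1.2. Related work

Elvira, Gribonval, Soussen and Herzet [9] prove exact recovery by COMP for a family of non-smooth kernels. They also observe that, for two positive Gaussian spikes, the first atom misses both positions. Theorem 3.2 extends this failure to all iterations, for almost every signal. Guarantees of approximate recovery are given in [4, 10].

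The general bound on the residue of the orthogonal greedy algorithm is $O(n^{-1/2})$ [8]. Faster rates are known in terms of entropy numbers [14, 17]. They are also known for $f$-greedy kernel interpolation, which is the same algorithm, with exponential rates for the Gaussian kernel on a bounded interval [15, 18]. These faster rates require a precompact dictionary. They do not apply when the maximization runs over the whole space, as it does in [9] and in [4, Proposition B.1]. In that case, we know of no earlier superpolynomial bound, matching lower bound or limit law. Our lower bound shows that exponential convergence fails on the line.

Darrow [6] obtains root-exponential rates and limit laws for best approximation by Gaussians with free widths. These come from singularities of the target. Here the best approximation error is zero for $n\ge K$, and the rate comes from the algorithm.

Our proofs borrow several ideas. The counting argument combines a density bound in the spirit of Landau [12] (see [13] for Fekete points), the triangular matrices of [7] and the sampling formula of [16]. Identity (6) below is an analogue of the reproducing property of Hedenmalm's extremal functions [11]. Upper limits and touching test functions come from the theory of viscosity solutions [5]. Ax's theorem [2] has been applied to the modes of Gaussian mixtures in [1].

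## 2. Over-parametrized COMP without sliding: definitions

The positions $T=\{t_1,\dots,t_K\}\subset\mathbb R$ are distinct, the amplitudes are real and nonzero, and there is no noise. The operator $A$ takes values in a real Hilbert space and satisfies

$$\langle A\delta_t,A\delta_s\rangle=h(t,s):=e^{-(t-s)^2/2}.$$

This is the setting of [4] with RIP constant zero and $\sigma=1$. Other widths follow by scaling. An example is Gaussian deconvolution, where $A\delta_t=(2/\pi)^{1/4}e^{-(\cdot-t)^2}\in L^2(\mathbb R)$.

Given atoms $S_n=\{s_1,\dots,s_n\}$, let $\hat x_n$ minimize $\|A(x_0-x)\|$ among measures supported on $S_n$. We set

$$r_n(t)=\langle A\delta_t,A(x_0-\hat x_n)\rangle,\qquad M_n=\max_{\mathbb R}|r_n|,\qquad E_n=\|A(x_0-\hat x_n)\|.$$

The localization error is $d_n=\max_i\operatorname{dist}(t_i,S_n)$.

**Definition 1 (Run of COMP).** Fix $\theta\in(0,1]$ and start from $S_0=\emptyset$. If $E_n=0$, the run *terminates*. Otherwise it selects any $s_{n+1}\in\mathbb R$ such that

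$$|r_n(s_{n+1})|\ge\theta M_n. \tag{2}$$

The case $\theta=1$ is exact COMP. By the normal equations,

$$r_n=0\ \text{ on } S_n,\qquad E_n^2=\sum_i a_ir_n(t_i). \tag{3}$$

Gaussians with distinct centers are linearly independent, so a run terminates exactly when it has selected every $t_i$.

## 3. Theoretical study of COMP beyond K steps

### 3.1. Main theorem

**Theorem 3.1.** *Consider any signal (1), any $\theta\in(0,1]$ and any run that does not terminate. Let*

$$R_n=\frac{(2\pi^2n)^{3/4}}{3\pi}.$$

*(i) We have $\max S_n/R_n\to1$, $\min S_n/R_n\to-1$ and, weakly,*

$$\frac1n\sum_{j=1}^n\delta_{s_j/R_n}\longrightarrow\frac23(1-|x|)_+^{1/3}\,dx. \tag{4}$$

*(ii) The residue satisfies*

$$E_n=d_n\exp\Big(-(\pi+o(1))\sqrt{n/8}\Big). \tag{5}$$

*(iii) There is $c>0$ such that the points of $S_n$ are $cn^{-1/4}$-separated for every $n$, and $d_n\ge cn^{-1/4}$ for infinitely many $n$. Consequently,*

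$$\limsup_{n\to\infty}\frac{\log E_n}{\sqrt n}=-\frac{\pi}{\sqrt8}.$$

The constants in (i) and (ii) depend neither on the signal nor on $\theta$. By (iii), the fast decay of the residue does not carry over to the positions: $d_n$ is infinitely often at least of order $(\log(1/E_n))^{-1/2}$.

The proof is in Appendices A and B. The following heuristic, which the proof does not use, explains the constants. Where the atoms have density $b/\pi$, the residue oscillates at frequency $b$. Its local norm then exceeds its correlation with an atom by a factor $e^{b^2/4}$. Orthogonality makes this local norm decay at the spatial rate $\pi/(2b)$, while the greedy rule keeps the correlation level. Hence $(b^2/4)'=-\pi/(2b)$ for $t>0$, which gives $b^3=3\pi(R_n-|t|)$.

### 3.2. Theorem for generic signals

**Theorem 3.2.** *Let $K\ge2$ and $\theta=1$. For almost every $(a,t)\in\mathbb R^{2K}$, no run ever selects a point of $T$. In particular, Theorem 3.1 applies to every run.*

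The proof is in Appendix C.

For $\theta=1$, both theorems also cover spikes lying on a line in $\mathbb R^d$. Indeed, if the previous atoms are on this line, moving off it by an orthogonal vector $v$ multiplies $r_n$ by $e^{-\|v\|^2/2}$. All atoms therefore stay on the line. This includes two-spike signals in every dimension.

### 3.3. Relation between the stopping criterion and the number of atoms

The criterion of [4] stops at $n(\tau)=\min\{n:E_n\le\tau E_0\}$.

**Corollary 3.3.** *For every run that does not terminate,*

$$\limsup_{\tau\to0}\frac{n(\tau)}{\log^2(1/\tau)}=\frac8{\pi^2}.$$

*Any fixed bounded interval contains only $O(\sqrt{\log(1/\tau)})$ of these atoms.*

*Proof.* The upper bound follows from (5) and $E_{n(\tau)-1}>\tau E_0$. For the lower bound, take $\tau=E_n/(2E_0)$ along the subsequence in (iii), so that $n(\tau)>n$. The last claim follows from the separation in (iii). □

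## 4. Conclusion

For a fixed signal and a vanishing tolerance, most atoms of over-parametrized COMP are far from every spike. They follow the universal law (4), and the residue decays root-exponentially. Since convergence is exponential on a bounded interval, restricting the search domain changes the order of convergence.

The results are asymptotic and concern the exact Gaussian kernel. They do not describe the mild over-parametrization used in the experiments of [4]. We have not determined whether $d_n\to0$ for every run, and the limit law for non-collinear spikes remains open.

## A. Appendix: Proofs of technical results

We write $z=x+iy$. The positive constants $C,c$ do not depend on $n$.

A *Gaussian sum* is a function $f(z)=\sum_{u\in U}c_ue^{-(z-u)^2/2}$, with a finite set of *nodes* $U\subset\mathbb R$ and real, possibly zero, coefficients. A node $u$ is a *source* if $c_uf(u)\neq0$. By (3), the sources of $r_n$ lie in $T$. For an entire function $g$, let

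$$d\lambda=\tfrac1\pi e^{-2y^2}dx\,dy,\qquad\|g\|^2=\int|g|^2d\lambda,\qquad N(g)=\sup_z|g(z)|e^{-y^2}.$$

**Lemma A.1 (Reproducing identity).** *Let $f$ be a Gaussian sum and let $g\in L^2(\lambda)$ be entire. Then*

$$\int g\bar f\,d\lambda=\sum_uc_ug(u),\qquad N(g)\le\|g\|,\qquad|g(z)|^2e^{-2y^2}\le C\int_{|z'-z|\le1}|g|^2d\lambda.$$

*In particular $\|r_n\|=E_n$. If $\psi$ is entire and $\psi(z)=O(e^{C|x|+y^2/4})$, then*

$$\int\psi|f|^2d\lambda=\sum_uc_uf(u)\psi(u). \tag{6}$$

*Proof.* The map $g\mapsto e^{z^2/2}g$ is an isometry onto the Fock space with weight $\pi^{-1}e^{-|z|^2}$. It sends $e^{-(z-u)^2/2}$ to the normalized reproducing kernel $e^{uz-u^2/2}$. The first three claims are the reproducing property and the standard pointwise estimates in that space [19, Chapter 2]. Taking $g=\psi f$ gives (6). □

**Definition 2 (Admissible family and profiles).** Let $\Omega=\Omega_n\to\infty$, and let $\mathcal F_n$ be a finite set of Gaussian sums with common node set $U_n$. The family is *admissible* if, for some constant $Q$ and all large $n$:

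- $\sup_{\mathbb R}|f|\le e^{Q\Omega^2}$ for all $f\in\mathcal F_n$;
- every interval of length $\sqrt\Omega$ contains at most $Q\Omega^{3/2}$ nodes.

We define

$$F(X,\eta)=\lim_{\delta\to0}\limsup_{n\to\infty}\ \sup\Big\{\frac{\log|f(z)|}{\Omega^2}:f\in\mathcal F_n,\ \Big|\frac x{\Omega^3}-X\Big|\le\delta,\ \Big|\frac y\Omega-\eta\Big|\le\delta\Big\}$$

and $m(X)=\sup_\eta\,(F(X,\eta)-\eta^2)$. We also introduce

$$\mathcal C_f(z)=\sum_uc_u\frac{e^{-(z-u)^2/(2\Omega^2)}}{z-u}.$$

The same upper limit, taken over real $x$, defines $F_0(X)$, $G(X)$ and $D(X)$ from the respective quantities

$$\Omega^{-2}\log|f(x)|,\qquad\Omega^{-2}\log|\mathcal C_f(x+i)|,\qquad\pi\Omega^{-3/2}\,\#\big(U_n\cap[x,x+\sqrt\Omega]\big).$$

The profiles $F,F_0,G,D$ are upper semicontinuous. On a compact set, their maxima bound the upper limits of the corresponding suprema. Admissibility is preserved by taking subsequences and by *recentering*, that is, translating each $\mathcal F_n$ by a real number.

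To localize a maximum principle near $p\in\mathbb R$, we multiply by $L_p(z)=e^{-(z-p)^2/\Omega^2}$. For a function bounded by $e^{C\Omega^2}$ in a strip $|y|\le C\Omega$, the product is $O(e^{-\Omega^3/2})$ when $|x-p|\ge\Omega^{5/2}$. Only the profiles at $X=\lim p/\Omega^3$ then matter.

For $v>0$ and $Y=v\Omega$, let

$$B(z)=\prod_{u\in U_n}\tanh\frac{\pi(z-u)}{4Y}.$$

In the strip $|y|\le Y$, this function vanishes exactly on $U_n$, and it has modulus one on the boundary. Given real centers $p_n$, set

$$\nu_n=\Omega^{-2}\sum_{u\in U_n}\delta_{(u-p_n)/\Omega}. \tag{7}$$

**Lemma A.2 (Size of $B$).** *Every vague limit $\nu$ of $\nu_n$ satisfies $\nu\le Q\,d\xi$, and $\nu\le\pi^{-1}D(X)\,d\xi$ if $p_n/\Omega^3\to X$. If $\nu_n\to\nu$, then, locally uniformly in $\xi$,*

$$-\Omega^{-2}\log|B(p_n+\Omega\xi+i)|\to V_\nu(\xi):=\int\log\coth\frac{\pi|\xi-\xi'|}{4v}\,d\nu(\xi').$$

*The same limit holds at the real point $p_n+\Omega\xi$ if the nodes within distance $\sqrt\Omega$ of it are omitted. The function $V_\nu$ is continuous, and it equals $bv$ when $\nu=(b/\pi)\,d\xi$.*

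*Proof.* The bounds on $\nu$ follow from the definitions. At $x+i$, each factor has modulus at most $1$ and at least $\max(c/\Omega,\tanh(\pi|x-u|/(4Y)))$.

After normalization, the nodes within $\sqrt\Omega$ of $x$ therefore contribute $o(1)$. The other nodes within $\delta\Omega$ contribute $O(\delta\log(1/\delta))+o(1)$, and those beyond $\Omega/\delta$ contribute $O(e^{-c/\delta})$. Vague convergence handles the rest, and we let $\delta\to0$. The last claim follows from $\int_0^\infty\log\coth=\pi^2/8$. □

The next lemma says that the density of the nodes limits the frequency of a Gaussian sum.

**Lemma A.3 (Density controls growth).** *An admissible family has the following properties.*

*(a) For all $f\in\mathcal F_n$, we have $|\mathcal C_f(x+i)|\le e^{C\Omega^2}$ and $|f(z)|e^{-y^2}\le e^{C\Omega^2-y^2/4}$.*

*(b) We have $G\le F_0+D^2/2$. If $v\ge D(X)/2$, $f_n\in\mathcal F_n$, $|\operatorname{Im}z_n|\le Y$ and $\operatorname{Re}z_n/\Omega^3\to X$, then*

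$$\limsup\Omega^{-2}\log|(B\mathcal C_{f_n})(z_n)|\le F_0(X).$$

*(c) For every $b\ge D(X)$,*

$$F(X,\eta)-\eta^2\le F_0(X)+\frac{b^2}4-\frac12\Big(|\eta|-\frac b2\Big)^2. \tag{8}$$

*Proof.* If $\phi$ is analytic and bounded on $|y|\le1$, the residue theorem gives

$$\Big|\sum_uc_u\phi(u)\Big|\le\int_{\mathbb R}|\mathcal C_f(p+i)|\max_\pm|\phi(p\pm i)|\,dp. \tag{9}$$

In particular,

$$|f(z)|\le e^{(|y|+1)^2/2}\int_{\mathbb R}|\mathcal C_f(p+i)|\,e^{-(x-p)^2/2}dp. \tag{10}$$

*Bound on the lines $y=\pm Y$.* In $\mathcal C_f(x+iY)$, put $\zeta=x+iY-u$ and write

$$\frac1\zeta=-i\int_0^{2Y}e^{i\beta\zeta}d\beta+\frac{e^{2iY\zeta}}\zeta .$$

We estimate the contribution of the second term by (9). For the first, let $\beta'=\beta-Y/\Omega^2$, so that

$$e^{-\zeta^2/(2\Omega^2)+i\beta\zeta}=e^{v^2/2-\beta Y}\,e^{-(x-u)^2/(2\Omega^2)+i\beta'(x-u)}.$$

Dividing Fourier transforms shows that the last factor equals $\int e^{-(p-u)^2/2}\phi_\beta(p)\,dp$, where

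$$|\phi_\beta(p)|\le C\exp\frac{\Omega^2\beta'^2-(x-p)^2}{2(\Omega^2-1)}\le Ce^{\beta^2/2-(x-p)^2/(2\Omega^2)}.$$

Since $\beta^2/2-\beta Y\le0$ on $[0,2Y]$, we obtain

$$|\mathcal C_f(x\pm iY)|\le C\Omega\int_{\mathbb R}\Big(|f(p)|+e^{-2Y(Y-1)}|\mathcal C_f(p+i)|\Big)e^{-(x-p)^2/(2\Omega^2)}dp. \tag{11}$$

*Proof of (a).* The function $B\mathcal C_f$ is analytic in the strip and tends to zero at infinity. Let $\mathcal C^*=\sup_x|\mathcal C_f(x+i)|$, which is finite. The maximum principle, Lemma A.2 and (11) give

$$\mathcal C^*\le e^{(\pi Qv+o(1))\Omega^2}\big(e^{Q\Omega^2}+e^{-2v^2\Omega^2}\mathcal C^*\big).$$

For $v=\pi Q$, the last term can be absorbed into the left side. The bound on $f$ then follows from (10).

*Proof of (b).* For any $v>0$, the localized maximum principle and (11) give

$$\limsup\Omega^{-2}\log|(B\mathcal C_{f_n})(z_n)|\le\max\big(F_0(X),G(X)-2v^2\big).$$

By Lemma A.2, it follows that $G\le Dv+\max(F_0,G-2v^2)$. For $v>D/2$, this forces $G\le F_0+Dv$. Letting $v\downarrow D/2$ proves the first claim, and the display then gives the second.

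*Proof of (c).* By (b) and (10), $F(X,\eta)\le F_0(X)+(b^2+\eta^2)/2$. This implies (8) for $|\eta|\ge b$. It also gives $F(X,b)\le F_0(X)+b^2$. The localized three-lines theorem then yields $F(X,\eta)\le F_0(X)+b|\eta|$ for $|\eta|<b$, which implies (8) in that range. □

By (a), $m$ is upper semicontinuous and bounded above. When $m(X)$ is finite, the set $H(X)$ of maximizers $\eta$ in its definition is compact and nonempty.

**Lemma A.4 (Possible slopes).** *Consider an admissible family whose members have at most $K$ sources. Suppose that $m(X_0)$ is finite and that, near $X_0$,*

$$m(X)\le\varphi(X):=m(X_0)+q(X-X_0)+\Gamma(X-X_0)^2.$$

*(a) If all sources are at distance at least $c\Omega^3$ from $X_0\Omega^3$, then $\cos(2q\eta)$ is neither positive on all of $H(X_0)$ nor negative on all of it. In particular $q\ne0$.*

*(b) If each member has a single source, then $\cos(2q\eta)$ is not negative on all of $H(X_0)$.*

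*Proof.* Increase $\Gamma>0$ so that $m<\varphi$ everywhere except at $X_0$. Along a subsequence, choose $f_n$ and points realizing $m(X_0)$. By the local estimate of Lemma A.1, the positive measure

$$e^{-2\Omega^2\varphi(x/\Omega^3)}|f_n|^2d\lambda$$

has mass at least $e^{-o(\Omega^2)}$. Work in the coordinates $(X,\eta)=(x/\Omega^3,y/\Omega)$. The mass outside any neighborhood of $\{X_0\}\times H(X_0)$ is at most $e^{-c\Omega^2}$. This follows from upper semicontinuity on compact sets and from Lemma A.3(a) at infinity.

In case (a), let $P(z)=\prod(z-u)/(X_0\Omega^3-u)$, where the product runs over the sources of $f_n$. In case (b), let $P=1$. Put

$$\psi(z)=P(z)e^{-2\Omega^2\varphi(z/\Omega^3)}=P(z)\,e^{-2\Omega^2\varphi(X)}\,e^{-2i\varphi'(X)\eta+2\Gamma\eta^2/\Omega^2}.$$

The factors $P$ and $e^{2\Gamma\eta^2/\Omega^2}$ do not affect the concentration just proved. In a small neighborhood of $\{X_0\}\times H(X_0)$, the quantity $e^{2\Omega^2\varphi(X)}\operatorname{Re}\psi$ is close to $\cos(2q\eta)$.

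If this cosine has a constant strict sign on $H(X_0)$, then $\operatorname{Re}\int\psi|f_n|^2d\lambda$ has that sign for large $n$. By (6), the integral is zero in case (a). In case (b), it equals $\psi(u)\|f_n\|^2>0$, where $u$ is the source. □

**Lemma A.5 (Decay away from the sources).** *For an admissible family with sources in $T$, let*

$$\bar m(\delta)=\limsup_n\Omega^{-2}\log\sup\{|f(z)|e^{-y^2}:f\in\mathcal F_n,\ |x|\ge\delta\Omega^3\}.$$

*Then $\bar m(\delta)\to-\infty$ as $\delta\to\infty$. If $\bar m(0)$ is finite, then $\bar m(\delta)<\bar m(0)=m(0)$ for all $\delta>0$.*

*Proof.* Suppose that $\bar m(\infty)$ is finite. Along a subsequence, choose points with $|x|/\Omega^3\to\infty$ that realize this value, and recenter at their real parts. The new profile $m$ has a finite maximum at $0$, away from the sources. This contradicts Lemma A.4(a). The same argument excludes $\bar m(\delta)=\bar m(0)>-\infty$ for $\delta>0$, and $m(0)=\bar m(0)$ follows. □

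## B. Appendix: Proofs for Theorem 3.1

Fix a run that does not terminate, and set

$$\Lambda_n=\max_{0\le j\le n}\log\frac{N(r_j)}{M_j}.$$

For now, $\Omega$ is any sequence tending to infinity with $\Omega\ge2\sqrt{\Lambda_n}$. Unless stated otherwise, profiles refer to

$$\mathcal F_n=\{r_j/M_j:0\le j\le n\},\qquad U_n=S_n\cup T,$$

along the full sequence or a subsequence. Thus $F_0\le0$ and $m\le1/4$. We write

$$\omega(X)=2\sqrt{m(X)_+}\le1 .$$

### B.1. Upper bounds

**Lemma B.1 (Growth controls density).** *For large $n$, the points of $S_{n+1}$ are $\theta/(e\Omega)$-separated. Uniformly over intervals of length $\sqrt\Omega$, the number of points of $S_n$ is at most $(1/\pi+o(1))\Omega^{3/2}$. The family is therefore admissible. Moreover, $D\le\omega$.*

*Proof.* For $j\le n$, we have $|r_j(z)|\le M_je^{\Omega^2/4+y^2}$. The three-lines theorem gives $|r_j(z)|\le M_je^{\Omega|y|}$ for $|y|\le\Omega/2$. By Cauchy's estimate, $|r_j'|\le e\Omega M_j$ on $\mathbb R$. The separation follows from (2) and (3).

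Let $I=[p_n,p_n+\sqrt\Omega]$. Take either $b=1$ with arbitrary $p_n$, or $b>\omega(X)$ with $p_n/\Omega^3\to X$. In both cases, $g_j=L_{p_n}r_j/M_j$ is bounded by $Ce^{b^2\Omega^2/2}$ on $|y|=b\Omega/2$ and by $1$ on $\mathbb R$. It is thus bounded by $Ce^{b\Omega}$ on $|y|=1$.

Fix $\delta>0$, and put $\beta=(b+\delta)\Omega$ and $z_k=k\pi/\beta$. For $s\in I$, integrate

$$\frac{g_j(z)e^{-(z-s)^2}\sin\beta s}{(z-s)\sin\beta z}$$

along the lines $y=\pm1$. This gives

$$g_j(s)=\sum_{k\in\mathbb Z}g_j(z_k)\frac{\sin\beta(s-z_k)}{\beta(s-z_k)}e^{-(s-z_k)^2}+O(e^{-\delta\Omega}).$$

Keep only the $z_k$ within distance $\Omega^{1/4}$ of $I$. Their number is $\rho\sim(b+\delta)\Omega^{3/2}/\pi$, and the total error is $O(\Omega e^{-\sqrt\Omega})$.

Suppose that $I$ contains $\ell=\lceil(1+\delta)\rho\rceil$ atoms $s_{j_1+1},\dots,s_{j_\ell+1}$, with $j_1<\dots<j_\ell<n$. The matrix $(g_{j_k}(s_{j_l+1}))_{k,l}$ is triangular by (3). Its entries have modulus at most $1$, and its diagonal entries have modulus at least $\theta/2$. It is entrywise within $O(\Omega e^{-\sqrt\Omega})$ of a matrix of rank at most $\rho$. Multiplying its singular values gives

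$$(\theta/2)^\ell\le\ell^\ell\big(C\Omega e^{-\sqrt\Omega}\big)^{\ell-\rho},$$

which is false for large $n$. We conclude by letting $\delta\to0$ and, in the second case, $b\downarrow\omega(X)$. □

Applying (8) with $b=\omega(X)$, we obtain

$$H(X)=\{\pm\omega(X)/2\}\qquad\text{whenever } m(X)>0. \tag{12}$$

**Proposition B.1 (Upper profile).** *The function $w=\omega^3$ is convex on each closed half-line. Almost everywhere on $\{w>0\}$, its derivative is an odd multiple of $3\pi$. Moreover,*

$$w(X)\le(1-3\pi|X|)_+,\qquad\max_{j\le n}|s_j|\le\frac{1+o(1)}{3\pi}\Omega^3,\qquad n\le\frac{1+o(1)}{2\pi^2}\Omega^4 .$$

*Proof.* Suppose that a parabola touches $w$ from above with slope $\gamma$ at a point $X_0\ne0$ where $w(X_0)>0$. Since $m\le w^{2/3}/4$ with equality at $X_0$, Lemma A.4(a) applies with $q=\gamma/(6\omega(X_0))$. By (12), $\cos(\gamma/6)=0$, so $\gamma$ is an odd multiple of $3\pi$.

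If $\gamma\notin3\pi\mathbb Z$, the function $w-\gamma X$ therefore has no local maximum outside the origin. At a zero of $w$, such a maximum is excluded by $w\ge0$ and $\gamma\neq0$. On any compact interval contained in a closed half-line, the maximum of $w-\gamma X$ is thus attained at an endpoint. By continuity in $\gamma$, this holds for every $\gamma$, which proves convexity.

A convex function is touched from above by a parabola at almost every point, which proves the claim on $w'$. By Lemma A.5, $w$ has compact support. It is therefore nonincreasing on $[0,\infty)$, with $w'\le-3\pi$ almost everywhere on the set where it is positive. The other side is symmetric, and the bound on $w$ follows from $w(0)\le1$.

Let $X$ be a limit point of the rescaled atoms $S_n/\Omega^3$. By (2) and Lemma A.5, $X$ is finite and $m(X)\ge0$. If $|X|>1/(3\pi)$, then $m\le0$ near $X$, so $X$ is a local maximum of $m$. This contradicts Lemma A.4(a). Finally, the bound on $n$ follows from $D\le\omega$ and

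$$\frac1\pi\int(1-3\pi|X|)_+^{1/3}dX=\frac1{2\pi^2}.\qquad\square$$

Applying the bound on $n$ with $\Omega=\max(2\sqrt{\Lambda_n},\log n)$ shows that $\Lambda_n\to\infty$. **From now on, $\Omega=\Omega_n=2\sqrt{\Lambda_n}$.** By Lemma A.5, $m(0)=1/4$ along every subsequence.

### B.2. The density bound is attained

Call a subsequence *regular* if each finite value $m(X)$ is realized by functions and points along the whole subsequence. Every subsequence has a regular subsequence: by a diagonal extraction, we can make the suprema of $\Omega^{-2}\log|f|$ over rational rectangles in $(X,\eta)$ converge.

**Proposition B.2.** *Along a regular subsequence, suppose that $\omega(X_0)>0$ and $p_n/\Omega^3\to X_0$. Then the measures (7) converge vaguely to $\pi^{-1}\omega(X_0)\,d\xi$.*

*Proof.* Write $\omega=\omega(X_0)$, $Y=\omega\Omega/2$ and $\xi+i\eta=(z-p_n)/\Omega$.

*a) Some residue is large within $O(\Omega)$ of $p_n$.* There is $\Gamma\geq0$ such that $m(X)\le m(X_0)+\Gamma|X-X_0|$ for all $X$. For $X_0=0$, this follows from $m\le m(0)$. Otherwise it follows from the convexity of $w$ and the upper bound on $m$.

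Fix $J\in(4\pi/\omega)\mathbb N$ with $J>2\Gamma+2\pi K/\omega$, and put

$$\psi(z)=\prod_{i=1}^K\big(1-e^{\pi(z-t_i)/Y}\big)\int_{\mathbb R}e^{-J|u|-(\xi+i\eta-u)^2}du,\qquad W(x)=(1+e^{\pi x/Y})^Ke^{-J|\xi|}.$$

Then $\psi$ is entire and $|\psi|\le CWe^{\eta^2}$. As $\xi\to\pm\infty$, the integral is equivalent to $\sqrt\pi e^{J^2/4}e^{\mp J(\xi+i\eta)}$, uniformly for bounded $\eta$. On the lines $|\eta|=\omega/2$, we have $e^{iJ\eta}=1$ and $e^{i\pi y/Y}=-1$. Hence there are $\delta\in(0,\omega/4)$ and $\xi_0$, independent of $n$, such that

$$\operatorname{Re}\psi\ge cW\qquad\text{when }\big||\eta|-\omega/2\big|\le\delta\text{ and }|\xi|\ge\xi_0 .$$

Let $f_n$ realize $m(X_0)$. By Lemma A.1,

$$I_n:=\int W|f_n|^2d\lambda\ge W(p_n)e^{(\omega^2/2-o(1))\Omega^2}.$$

The function $2m(X)+2\pi KX_+/\omega-J|X-X_0|$ has a strict maximum at $X_0$ and decreases at least linearly away from it. By (12) and Lemma A.3(a), the integral of $We^{\eta^2}|f_n|^2d\lambda$ over $\big||\eta|-\omega/2\big|>\delta$ is therefore $o(I_n)$.

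Since $\psi$ vanishes on $T$, (6) gives $\int\psi|f_n|^2d\lambda=0$. The region where $|\xi|\le\xi_0$ and $\big||\eta|-\omega/2\big|\le\delta$ must then contribute at least $cI_n$ to $I_n$. This region has area $O(\Omega^2)$, and $W\le CW(p_n)$ on it. It thus contains a point $z_n$, with $\eta_n>0$ by symmetry, such that

$$\Omega^{-2}\log|f_n(z_n)|\ge\omega^2/4+\eta_n^2-o(1)\ge\omega\eta_n-o(1). \tag{13}$$

*b) A deficit of atoms contradicts (13).* Let $\nu$ be a vague limit of $\nu_n$. We know that $\nu\le(\omega/\pi)\,d\xi$. Suppose that equality fails. With $v=\omega/2$, we then have $V_\nu<\omega^2/2$ everywhere.

By Lemmas A.2 and A.3(b), there is $\kappa>0$ such that $|\mathcal C_{f_n}(x+i)|\le e^{(\omega^2/2-\kappa)\Omega^2}$ for $|\xi|\le2$. We also have $G(X_0)\le\omega^2/2$. By (10), it follows that

$$\Omega^{-2}\log|f_n(x+i\omega\Omega)|\le\begin{cases}\omega^2-\min(\kappa,\frac12)+o(1),&|\xi|\le1,\\ \omega^2+o(1),&|\xi|\le\Omega,\\ C,&\xi\in\mathbb R.\end{cases}$$

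Moreover $|f_n|\le1$ on $\mathbb R$. Apply the Poisson inequality to $\log|f_n|$ in the strip $0<\eta<\omega$. Seen from $z_n$, the upper line has harmonic measure $\eta_n/\omega$. Its part $|\xi|\le1$ has measure at least $c$, and its part $|\xi|>\Omega$ has measure $o(1)$. Hence $\Omega^{-2}\log|f_n(z_n)|\le\omega\eta_n-c$, which contradicts (13). □

For $X_0=0$, the limit is $d\xi/\pi$ along every regular subsequence, and hence along the full sequence. Let $B_n$ denote the product $B$ formed with the points of $S_n$ and $Y=\Omega_n/2$.

**Lemma B.2 (Estimates near the signal).** *We have*

$$|B_n(t_i)|=\operatorname{dist}(t_i,S_n)\,e^{-(1/2+o(1))\Omega^2}. \tag{14}$$

*For each $\varepsilon>0$, there is $X_\varepsilon>0$ with the following property. For large $n$, every Gaussian sum $f$ vanishing on $S_n$ and every real $p$ with $|p|\le X_\varepsilon\Omega^3$ satisfy*

$$|f(p)|\le e^{-(1/4-\varepsilon)\Omega^2}\sup_{|y|=\Omega/2}|f(z)|e^{-y^2-(x-p)^2/\Omega^2}. \tag{15}$$

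*Proof.* Let $p_n=o(\Omega^3)$. By Lemma A.2 and Proposition B.2, the factors of $|B_n(p_n)|$ with $|u-p_n|>\sqrt\Omega$ have product $e^{-(1/2+o(1))\Omega^2}$. The other factors are at most $1$. By separation, all of them except the one from the nearest atom are at least $c\Omega^{-2}$. There are $O(\Omega^{3/2})$ of them, which gives (14).

Since the sequence $p_n=o(\Omega^3)$ was arbitrary, a diagonal argument gives $X_\varepsilon$ such that $|B_n(p)|\le e^{-(1-\varepsilon)\Omega^2/2}$ for $|p|\le X_\varepsilon\Omega^3$ and large $n$. The maximum principle for $L_pf/B_n$ gives (15). □

### B.3. The slope is exactly 3π

Proposition B.1 still allows the slopes $9\pi,15\pi,\dots$, which could arise from cancellations between the $K$ sources. We exclude them using the difference of two consecutive residues, which has only one source.

**Proposition B.3.** *Along every regular subsequence, $w(X)=(1-3\pi|X|)_+$.*

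*Proof.* By reflection, it suffices to consider $X\ge0$. Suppose that the formula fails. By Proposition B.1, either $w(0^+)<1$ or $w'\le-9\pi$ near $0^+$. In both cases, $w(X)\le1-9\pi X$ for small $X>0$. With the notation of Lemma B.2, we can thus fix $X_*\in(0,X_{1/50})$ such that

$$m(X_*)\le\tfrac14-\tfrac{3\pi}2X_*. \tag{16}$$

Put $\varepsilon=\pi X_*/2$ and $\delta=X_\varepsilon/2$.

*a) Choice of two steps.* Let $j$ be the second largest index below $n$ with $|s_{j+1}|\le\Omega$. By Proposition B.2, $S_j$ has $(2/\pi+o(1))\Omega^2$ points in $[-\Omega,\Omega]$. By Lemma B.1 at time $j$, it has at most $(2/\pi+o(1))\Omega\Omega_j$ such points. Since $\Omega_j\le\Omega$, we get $\Omega_j\sim\Omega$.

Let $j'$ be the first index after $j$ with $|s_{j'+1}|\le\delta\Omega^3$. Then $j'<n$. By (2), and by (15) at time $j$,

$$M_k\le e^{-(1/4-\varepsilon-o(1))\Omega^2}N(r_k),\qquad k\in\{j,j'\}. \tag{17}$$

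Consider any admissible family with nodes in $U_n$ whose members vanish on $S_j$. By (15), its profiles satisfy $F_0(X)\le m(X)-\frac14+\frac1{50}$ for $|X|<X_{1/50}$. Where $m(X)$ is finite, (8) with $b=1$ then gives $\big||\eta|-\frac12\big|\le\frac15$ on $H(X)$. For such a family, we therefore have

$$\cos(2\pi\eta)<0\quad\text{on } H(X),\qquad|X|<X_{1/50}. \tag{18}$$

*b) The steps between them are negligible.* Let $\Delta_k=r_k-r_{k+1}$. Its coefficients are supported on $S_{k+1}$, it vanishes on $S_k$, and it equals $r_k$ at $s=s_{k+1}$. Its only source is $s$. Lemma A.1 gives $\|\Delta_k\|^2=\int L_sr_k\overline{\Delta_k}\,d\lambda$, so

$$N(\Delta_k)\le\|\Delta_k\|\le\|L_sr_k\|.$$

Apply Lemmas A.3(a) and A.5 to the admissible family $\{r_k/N(r_k):k\le n\}$. They give $\|L_sr_k\|\le e^{o(\Omega^2)}N(r_k)$, uniformly in $k$. For some $\kappa>0$, they also give $\|L_sr_k\|\le e^{-2\kappa\Omega^2}N(r_k)$ whenever $|s|>\delta\Omega^3$. The latter bound applies for $j<k<j'$. Since $n=O(\Omega^4)$, summation yields

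$$N(r_{j'})\le e^{o(\Omega^2)}N(r_j),\qquad N(r_{j'}-r_{j+1})\le e^{-\kappa\Omega^2}N(r_j). \tag{19}$$

*c) Both residues decay too fast.* Let $m_1$ be the profile $m$ of the family $\{r_j/N(r_j),\,r_{j'}/N(r_j)\}$. By (19), $m_1\le0$. By (16), (17) and (19),

$$m_1(X_*)\le m(X_*)-\tfrac14+\varepsilon\le-\pi X_*.$$

A positive maximum of $m_1(X)+\pi X$ on $[0,X_*]$ would be attained in the interior. In view of (18), this is excluded by Lemma A.4(a) with $q=-\pi$. Thus $m_1(X)\le-\pi X$ on $[0,X_*]$.

*d) Conclusion.* Let $m_2$ be the profile $m$ of $\{\Delta_j/N(r_j)\}$. By (19), $m_2\le\max(m_1,-\kappa)$, so $m_2(X)\le-\pi X$ on a two-sided neighborhood of $0$. On the other hand,

$$|\Delta_j(s_{j+1})|\ge\theta M_j\ge\theta e^{-\Omega^2/4}N(r_j).$$

Applying (15) with arbitrarily small $\varepsilon$ gives $m_2(0)\ge0$, and hence $m_2(0)=0$. Lemma A.4(b), with $X_0=0$ and $q=-\pi$, now contradicts (18). □

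### B.4. Proof of Theorem 3.1

*(i)* Along a regular subsequence, Propositions B.1–B.3 give, for almost every $X$,

$$\Omega^{-2}\,\#\big(S_n\cap[\Omega^3X,\Omega^3X+\Omega]\big)\to\frac1\pi(1-3\pi|X|)_+^{1/3}.$$

These functions of $X$ are uniformly bounded and have uniformly bounded supports. Integrating them against continuous functions shows that

$$\Omega^{-4}\sum_{j\le n}\delta_{s_j/\Omega^3}\to\frac1\pi(1-3\pi|X|)_+^{1/3}dX.$$

The limit does not depend on the subsequence, so the full sequence converges. Comparing total masses gives

$$\Omega^4\sim2\pi^2n,\qquad\frac{\Omega^3}{3\pi}\sim R_n,\qquad\frac{\Omega^2}4\sim\pi\sqrt{n/8}. \tag{20}$$

This proves (4). The claim on the extreme atoms follows from (4) and Proposition B.1.

*(ii)* The maximum principle for $r_n/B_n$ gives $|r_n(t_i)|\le|B_n(t_i)|e^{\Omega^2/4}E_n$. By (3) and (14),

$$E_n\le d_ne^{-(1/4-o(1))\Omega^2}.$$

For the converse, consider the family $\{f_n\}$ with $f_n=r_n/N(r_n)$. By (15), it satisfies $F_0(0)\le-1/4$. Choose $t_i$ with $\operatorname{dist}(t_i,S_n)=d_n>0$. The residue of $\mathcal C_{f_n}$ at the pole $t_i$ is $a_i/N(r_n)$. Lemma A.3(b) with $v=1/2$ gives

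$$\frac{|a_i|\,|B'(t_i)|}{N(r_n)}\le e^{-(1/4-o(1))\Omega^2}.$$

Now $|B'(t_i)|\ge c\Omega^{-K}|B_n(t_i)|$ and $N(r_n)\le E_n$. By (14), $E_n\ge d_ne^{-(1/4+o(1))\Omega^2}$. Together with (20), this proves (5).

*(iii)* The separation follows from Lemma B.1 and (20). Some $t_i$ is never selected, so $\operatorname{dist}(t_i,S_n)$ is positive and nonincreasing. If it is eventually constant, the bound on $d_n$ is clear. Otherwise, for infinitely many $n$, the atom $s_{n+1}$ is closer to $t_i$ than all previous atoms. For large such $n$,

$$\frac\theta{e\Omega}\le\operatorname{dist}(s_{n+1},S_n)\le2\operatorname{dist}(t_i,S_n)\le2d_n.$$

Since also $d_n\le d_1$, the last claim follows from (5). □

## C. Appendix: Proof of Theorem 3.2

We use Ax's theorem [2, Theorem 3] in the following form. *If $f_1,\dots,f_p$ are analytic functions on a ball that are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb C(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})$ over $\mathbb C$ is at least $p$ plus the generic rank of their Jacobian matrix.*

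*a) Reduction to analytic functions.* Suppose that a run first selects a true position $t_i$ at step $n+1$. Then $t_1,\dots,t_K,s_1,\dots,s_n$ are distinct, and

$$r_{k-1}(s_k)\ne0,\quad r_{k-1}'(s_k)=0\quad(k\le n),\qquad r_n'(t_i)=0.$$

These conditions on $(a,t,s)$ define a countable union of analytic manifolds. Suppose that its projection on $(a,t)$ has positive measure. By Sard's theorem, there are analytic functions $s_k(a,t)$ satisfying the conditions on a ball. We show that this is impossible. The theorem then follows by a union over $n$ and $i$.

For $l\le n$, regard $U=T\cup S_l$ as a set of functions, and write $h_{uv}=h(u,v)$. The coefficients $c^k_u$ of $r_k$ satisfy $c_{t_i}^k=a_i$ and, for $1\le k\le l$,

$$\sum_uc^k_uh_{us}=0\quad(s\in S_k),\qquad\sum_uc_u^{k-1}(u-s_k)h_{us_k}=0. \tag{21}$$

These equations express the $c_u^k$ and $s_k$ as rational functions of $(a,t,h)$, with nonvanishing denominators. The true spikes enter them only through the sums $\sum_ia_ih_{t_is_k}$ and $\sum_ia_it_ih_{t_is_k}$.

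We will use the following fact.

$(*)$ *If analytic functions $f_1,\dots,f_p$ are algebraic over $\mathbb C(U)$ and linearly independent over $\mathbb Q$ modulo constants, then $a,t,e^{f_1},\dots,e^{f_p}$ are algebraically independent.*

To prove it, complete the $f_k$ into a basis, modulo constants, of the rational span of the $f_k$, the $a_i$, the $t_i$ and the $(u-v)^2$. The Jacobian has rank $2K$. By (21), every basis element is algebraic over the field generated by $a$, $t$ and the exponentials of the basis. Ax's theorem forces these generators to be independent.

We prove by induction on $l\le n$ that the elements of $U$ are algebraically independent. This is clear for $l=0$. Whenever it holds, $(*)$ shows that $a$, $t$ and the $h_{uv}$, indexed by unordered pairs $u\neq v$, are independent.

*b) Induction step: a dependence must be linear.* Suppose that $s=s_{l+1}$ is algebraic over $\mathbb C(U)$. We have

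$$\sum_{u\in U}c_u^l(u-s)h(u,s)=0. \tag{22}$$

If $l=0$, then $s$ does not depend on $a$, and differentiating (22) in $a_1$ gives a contradiction.

Let $l\ge1$. Let $V$ be the rational span of the $(u-v)^2$ and the constants. Write $u\sim v$ if $(u-s)^2-(v-s)^2\in V$. By $(*)$, the terms of (22) in each equivalence class sum to zero. The terms of $t_1,t_2,s_l$ are nonzero, so there are at least two different pairs of distinct equivalent elements.

For each such pair, $(u-v)(u+v-2s)$ belongs to $V$. The two factors $u-v$ are coprime polynomials in $U$, so $s$ is a polynomial in $U$. Comparing degrees and using the translation invariance of $V$, we get

$$s=\sum_{v\in U}\alpha_vv,\qquad\alpha_v\in\mathbb Q,\qquad\sum_v\alpha_v=1.$$

Since $\sum_v\alpha_v(u-v)^2-(u-s)^2$ does not depend on $u$, equation (22) becomes

$$\sum_uc^l_u(u-s)\prod_vh_{uv}^{\alpha_v}=0. \tag{23}$$

By algebraic independence, (23) remains true when $a$, $t$ and the $h_{uv}$ vary freely near their given values, with the $c_u^l$ and $s_k$ defined by (21).

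*c) Induction step: a linear dependence is impossible.* We use two variations, with $\rho$ near $1$, that preserve (21).

First, divide $a_i$ by $\rho$ and multiply every $h_{t_iv}$, $v\ne t_i$, by $\rho$. The nonzero term of $t_i$ in (23) is multiplied by $\rho^{-\alpha_{t_i}}$, and all other terms by $\rho^{\alpha_{t_i}}$. Hence $\alpha_{t_i}=0$ for every $i$.

Second, make the replacements

$$t_1\to t_2+\frac{t_1-t_2}\rho,\qquad h_{t_1s_k}\to\rho h_{t_1s_k},\qquad h_{t_2s_k}\to h_{t_2s_k}+(1-\rho)\frac{a_1}{a_2}h_{t_1s_k}.$$

The term of $t_1$ in (23) is affine in $\rho$. The only other term that changes is that of $t_2$, which is multiplied by

$$\prod_k\big(1+(1-\rho)z_k\big)^{\alpha_{s_k}},\qquad z_k=\frac{a_1h_{t_1s_k}}{a_2h_{t_2s_k}}.$$

This product must be affine in $\rho$, so its logarithmic derivative has at most one pole. The $z_k$ are nonzero and distinct, since they are proportional to $e^{(t_1-t_2)s_k}$. Exactly one $\alpha_{s_k}$ is therefore nonzero. Then $s=s_k$, a contradiction, and the induction is complete.

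*d) Conclusion.* Take $l=n$ and $k\ne i$. In

$$r_n'(t_i)=\sum_uc_u^n(u-t_i)h_{ut_i},$$

the variable $h_{t_it_k}$ appears only once, since it does not occur in (21). Its coefficient is $a_k(t_k-t_i)\ne0$. By algebraic independence, $r_n'(t_i)$ cannot vanish identically. This contradicts a). □
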